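# The Composite Iteration Algorithm for Unbounded Risks and Large Collectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite group of expected-utility agents wishes to divide a risk in a way that is Pareto efficient and financially fair. Pazdera, Schumacher and Werker (2017) proved that composite iteration finds the solution when the risk is bounded. For differentiable, strictly concave utilities satisfying the Inada conditions, we show that a unique solution exists for every feasible risk that is integrable under the pricing measure, and that a safeguarded iteration converges to it. We characterize the collectives that never need the safeguard.

Our main result concerns positive risks and agents whose coefficients of relative risk aversion, at all wealth levels, lie within a factor $r$ of each other. We show that the original iteration has a global linear rate, independent of the number of agents, their claims and the starting point, if and only if the risk satisfies an explicit tail condition. The condition holds for lognormal risks and for Pareto risks with finite mean. For each risk, we determine the worst-case number of iterations per digit of accuracy up to a factor that depends only on $r$.

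**Keywords:** risk sharing, financial fairness, unbounded risks, global rate of convergence, Hardy inequality.

## 1 Introduction

The members of a pension fund own a single uncertain payoff and must agree in advance on how to divide it. A good rule should leave no room for mutually beneficial reallocation, and the market value of each member's allotment should equal that member's claim. Such rules are called *Pareto efficient and financially fair* (PEFF). In applications the payoff is usually modeled by an unbounded distribution, and the number of members may be very large.

Pazdera et al. (2017) compute the PEFF rule by *composite iteration*, which alternately restores feasibility in every state and fairness for every agent. They prove existence, uniqueness and convergence of the normalized iterates, provided that the risk is confined to a compact subset of the feasible range. They identify the asymptotic rate as the second eigenvalue of a Jacobian at the solution. This analysis does not cover a lognormal risk. Even for bounded risks, it does not say how many iterations are needed, or whether their number grows with the size of the collective.

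We first remove the boundedness assumption. For differentiable, strictly concave utilities satisfying the Inada conditions, integrability of the risk suffices for existence and uniqueness. A safeguarded iteration always converges. The original iteration converges for all integrable risks exactly when the utilities satisfy a growth condition (Thm. 5.2).

We then consider positive risks $X$, and collectives whose coefficients of relative risk aversion take values in an interval $[\gamma/r,\gamma]$. We show that there is a linear rate common to all such collectives, all claims and all starting points if and only if

$$\limsup_{x\to\infty}\ \frac{x^{r-1}\,E[X;\,X>x]}{E[X^r;\,X\le x]}<\infty, \tag{1.1}$$

where $E$ is expectation under the pricing measure. The rate is explicit and holds from the first step. For every $X$, the resulting number of iterations per digit is optimal in the worst case, up to a factor depending only on $r$ (Thm. 5.6, Cor. 5.7). For a lognormal risk with volatility $\nu$, for instance, the error in relative entropy after $k$ steps is at most $r(1-1/N)^k$ times the initial error, where $N=r+(r-1)^2\nu^2/4$.

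The PEFF problem goes back to Gale (1977), Bühlmann and Jewell (1979) and Balasko (1979). Gale and Sobel (1979, 1982) proved uniqueness for finitely many states and, under restrictions on the utilities, for a continuum of states. The iterative approach has been carried over to collective investment by Pazdera et al. (2016) and to several periods by Bao et al. (2017). Niakh (2023) proves existence, uniqueness and convergence for insurance pools with bounded losses.

The algorithm is related to iterative proportional fitting, or Sinkhorn's algorithm. Rates for that procedure are given by Franklin and Lorenz (1989), Knight (2008) and He (2026), and in unbounded settings by Conforti et al. (2023) and Chiarini et al. (2024). In terms of risk sharing, these results concern logarithmic agents who differ in their beliefs, whereas our agents differ in their risk aversion. Di Marino and Gerolin (2020) and Terjék and González-Sánchez (2021) prove convergence for more general convex regularizers.

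Our proofs use several known ideas. The Lipschitz property of efficient rules is a standard means of handling unbounded risks; see Filipović and Svindland (2008). Descent inequalities for a dual objective appear in Léger (2021), Aubin-Frankowski et al. (2022) and Chen and Xu (2026). That a spectral bound valid under all reweightings implies an entropy inequality is a principle due to Anari et al. (2021); Lemma 5.3 is a version of it for risk sharing. Condition (1.1) has the form of the weight condition of Ariño and Muckenhoupt (1990). The main new steps are Lemmas 5.4 and 5.5, which reduce the worst case over all collectives to a single weighted Hardy inequality.

Sections 2 and 3 describe the model and the algorithm, and Section 4 collects auxiliary results. The main theorems are proved in Section 5. Section 6 treats HARA collectives and interprets the second eigenvalue. Section 7 evaluates the rate for specific risks, and Section 8 concludes.

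## 2 Notation and assumptions

There are $n\ge2$ agents. Agent $i$ has a utility function $u_i$ on $(b_i,\infty)$, where $b_i\in[-\infty,\infty)$, and a claim value $v_i$. We write $b=\sum_i b_i$. All expectations are taken under the pricing measure $Q$.

**Assumption 2.1** Each $u_i$ is continuously differentiable and strictly concave, with $u_i'(y)\to\infty$ as $y\downarrow b_i$ and $u_i'(y)\to0$ as $y\to\infty$.

**Assumption 2.2** The risk $X$ takes values in $(b,\infty)$, and $E|X|<\infty$. With $\bar x=EX$, the vector of claims belongs to
$$\mathcal V=\Big\{v\in\mathbb R^n \;\Big|\; v_i>b_i \text{ for all } i,\ \textstyle\sum_i v_i=\bar x\Big\}.$$

Integrability cannot be dropped, since $X$ is to be a sum of integrable allotments.

Define $f_i(t)=(u_i')^{-1}(e^{-t})$. This is an increasing homeomorphism from $\mathbb R$ onto $(b_i,\infty)$. If $u_i$ is twice continuously differentiable with $u_i''<0$, then $f_i'=T_i\circ f_i$, where $T_i=-u_i'/u_i''$ is the *risk tolerance*.

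**Definition 2.3** Let $r>1$. A collective has *spread at most $r$* if all $b_i$ are zero, all $u_i$ are twice continuously differentiable with $u_i'>0$, and for some $\gamma>0$
$$\gamma/r\le-y\,u_i''(y)/u_i'(y)\le\gamma\qquad(y>0,\ i=1,\dots,n).$$

Such a collective satisfies Assumption 2.1. Other finite values of $b_i$ can be accommodated by translation.

Vector inequalities are understood componentwise, $\theta\lneq\theta'$ means that $\theta\le\theta'$ and $\theta\ne\theta'$, and $\mathbf 1$ is the vector of ones. For a positive vector $w$, not necessarily normalized, we write
$$\operatorname{Var}_w(\xi)=\min_{\eta\in\mathbb R}\sum_i w_i(\xi_i-\eta)^2 .$$
This expression is monotone and homogeneous in $w$.

## 3 The allocation problem

### 3.1 Efficient and fair rules

A risk-sharing rule consists of functions $y_i$ on $(b,\infty)$ with $\sum_i y_i(x)=x$. As in Pazdera et al. (2017, Problem 3.4), efficiency is expressed by the condition of Borch (1962): there are weights $\alpha_i>0$ and a function $J$ such that $\alpha_iu_i'(y_i(x))=J(x)$ for all $i$ and $x$. Such a rule maximizes $\sum_i\alpha_iu_i(y_i)$ in every state. It is therefore Pareto efficient under any common belief for which its expected utilities are finite.

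Put $\theta_i=\log\alpha_i$ and $s=-\log J$. The efficient rules are then given by
$$y_i(x;\theta)=f_i(\theta_i+s(x;\theta)),\qquad \sum_i f_i(\theta_i+s(x;\theta))=x. \tag{3.1}$$
The second equation determines $s$, and it shows that
$$s(x;\theta+c\mathbf 1)=s(x;\theta)-c,\qquad \theta\lneq\theta'\ \Rightarrow\ s(x;\theta')<s(x;\theta). \tag{3.2}$$
In particular, $|s(x;\theta)-s(x;\theta')|\le\|\theta-\theta'\|_\infty$. The functions $y_i(\cdot\,;\theta)$ are increasing and sum to $x$, so
$$\sum_i|y_i(x;\theta)-y_i(x';\theta)|=|x-x'|. \tag{3.3}$$
Hence the values $V_i(\theta)=E\,y_i(X;\theta)$ are finite. By dominated convergence, $V$ is a continuous mapping from $\mathbb R^n$ to $\mathcal V$.

**Problem 3.1** Find a rule of the form (3.1) such that $V(\theta)=v$.

A solution is denoted by $\theta^*$, and the corresponding rule by $y^*$.

### 3.2 The iteration

The composite iteration is $\theta^{k+1}=\Phi(\theta^k)$, where $\Phi_i(\theta)$ is the solution $t$ of
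$$E\,f_i(t+s(X;\theta))=v_i. \tag{3.4}$$
No normalization is applied.

For an unbounded risk, (3.4) may have no solution. We therefore introduce a variant. Put $R(x)=E|X-x|$ and
$$\chi(z,x)=\begin{cases}z&\text{if }|z|\le R(x),\\ \operatorname{sign}(z)\big(R(x)+\arctan(|z|-R(x))\big)&\text{otherwise.}\end{cases}$$
The *safeguarded iteration* uses the mapping $\tilde\Phi$ obtained by replacing (3.4) with
$$E\,\chi\big(f_i(t+s(X;\theta))-v_i,\ X\big)=0. \tag{3.5}$$
The integrand is dominated by the integrable variable $R(X)+\pi/2$. The left-hand side is thus continuous and strictly increasing in $t$. It has a negative limit at $-\infty$ and a positive limit at $+\infty$, so $\tilde\Phi$ is always defined.

## 4 Preliminaries

The first lemma is standard in nonlinear Perron-Frobenius theory; see Lemmens and Nussbaum (2012) and Lins (2022) for more general results.

**Lemma 4.1** *Let $\Psi:\mathbb R^n\to\mathbb R^n$ satisfy $\Psi(\theta+c\mathbf 1)=\Psi(\theta)+c\mathbf 1$, and let $\theta\lneq\theta'$ imply $\Psi(\theta)<\Psi(\theta')$. If $\Psi$ has a fixed point $\theta^*$, then every orbit converges to a point $\theta^*+c\mathbf 1$.*

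*Proof.* The mapping is nonexpansive in the maximum norm, so it is continuous and its orbits are bounded. Along an orbit, $\max_i(\theta_i^k-\theta_i^*)$ decreases to a limit $c$. If $\bar\theta$ is an accumulation point, then both $\bar\theta-\theta^*$ and $\Psi(\bar\theta)-\theta^*$ have largest entry $c$. This excludes $\bar\theta\lneq\theta^*+c\mathbf 1$, so $\bar\theta=\theta^*+c\mathbf 1$. □

**Theorem 4.2** (Muckenhoupt, 1972) *Let $M$ be a probability measure on $\mathbb R$, let $\kappa$ be positive and continuous, and let $g$ be continuously differentiable. For every $c_0$,*
$$\int_{(c_0,\infty)}(g-g(c_0))^2\,dM\le4\,\sup_{a>c_0}\Big(M[a,\infty)\int_{c_0}^a\frac{dc}{\kappa(c)}\Big)\int_{c_0}^\infty g'(c)^2\kappa(c)\,dc.$$

Applying this on both sides of a median of $M$ gives, for bounded $g$,
$$\operatorname{Var}_M(g)\le8\Gamma\int g'(c)^2\kappa(c)\,dc,\qquad \Gamma=\sup_{a<a'}\,M(-\infty,a]\;M[a',\infty)\int_a^{a'}\frac{dc}{\kappa(c)}. \tag{4.1}$$

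We also use Pinsker's inequality: the $L^1$ distance between two probability densities is at most the square root of twice their relative entropy.

## 5 Main results

### 5.1 Existence and convergence for integrable risks

Let $\Theta=\{\theta\mid\sum_i\theta_i=0\}$.

**Lemma 5.1** *Under Assumptions 2.1 and 2.2, $V$ is a homeomorphism from $\Theta$ onto $\mathcal V$.*

*Proof.* Suppose that $\theta'-\theta$ is not a multiple of $\mathbf 1$. After adding such a multiple to $\theta'$, we have $\theta\lneq\theta'$ and $\theta_i=\theta_i'$ for some $i$. Then $V_i(\theta')<V_i(\theta)$ by (3.2). So $V$ is injective on $\Theta$, and by invariance of domain it is an open mapping. Since $\mathcal V$ is connected, it remains to show that the image is closed in $\mathcal V$. This follows if every sequence $\theta^k\in\Theta$ with $V(\theta^k)\to v'\in\mathcal V$ is bounded.

Suppose that such a sequence is unbounded. After passing to a subsequence, there is a nonempty proper subset $S$ of the agents with $\theta_j^k-\theta_i^k\to\infty$ for all $i\in S$ and $j\notin S$. Put $Y^k(x)=\sum_{i\in S}y_i(x;\theta^k)$ and $b_S=\sum_{i\in S}b_i$.

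We claim that $Y^k(x)\to b_S$ for every $x$. Otherwise $Y^k(x)\ge c>b_S$ along a subsequence. Then $\max_{i\in S}\theta_i^k+s(x;\theta^k)$ is bounded below, so $y_j(x;\theta^k)\to\infty$ for all $j\notin S$. Feasibility gives $Y^k(x)\to-\infty$, a contradiction.

By (3.3), $|Y^k(X)-Y^k(\bar x)|\le|X-\bar x|$. Hence $EY^k(X)\to b_S$, by dominated convergence if $b_S$ is finite and directly otherwise. This contradicts $\sum_{i\in S}v_i'>b_S$. □

Write $F=\sum_if_i$, and consider the growth condition
$$\sup_{|t-t'|\le1}\frac{|F(t')|}{1+|F(t)|}<\infty. \tag{5.1}$$

**Theorem 5.2** *Let Assumption 2.1 hold.*

*(i) Under Assumption 2.2, exactly one rule solves Problem 3.1. From every starting point, the safeguarded iteration converges to a solution $\theta^*$, and $\sum_iE|y_i(X;\theta^k)-y_i^*(X)|\to0$.*

*(ii) The original iteration is well defined and converges in the same sense, for all starting points and all risks and claims satisfying Assumption 2.2, if and only if (5.1) holds. For risks with values in a compact subset of $(b,\infty)$, condition (5.1) is not needed.*

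*Proof.* (i) Existence and uniqueness follow from Lemma 5.1. By (3.3),
$$|y_i^*(x)-v_i|=\big|E[y_i^*(x)-y_i^*(X)]\big|\le R(x).$$
The safeguard is therefore inactive at the solution, and $\tilde\Phi(\theta^*)=\theta^*$. By (3.2), Lemma 4.1 applies to $\tilde\Phi$. Convergence of the allotments follows from (3.3) and dominated convergence.

(ii) Since all $f_i$ are increasing,
$$|f_i(t)-f_i(0)|\le|F(t)-F(0)|. \tag{5.2}$$
Moreover, $|s(x;\theta)-F^{-1}(x)|\le\|\theta\|_\infty$. Repeated use of (5.1) therefore gives
$$|f_i(t+s(X;\theta))|\le C(1+|X|), \tag{5.3}$$
with $C$ uniform over bounded sets of $(t,\theta)$. For risks with values in a compact subset of $(b,\infty)$, this bound is automatic. Under (5.3), the left-hand side of (3.4) is continuous and increases strictly from $b_i$ to $\infty$. So $\Phi$ is defined, and Lemma 4.1 applies as before.

Suppose that (5.1) fails. Then either $F(t+1)/F(t)$ is unbounded as $t\to\infty$, or $b=-\infty$ and $F(t-1)/F(t)$ is unbounded as $t\to-\infty$. In the first case $F(t+1/j)/F(t)$ is unbounded for every positive integer $j$. Choose $t_j$ with $F(t_j)\ge1$ and $F(t_j+1/j)\ge2^jF(t_j)$. Let $X$ take the value $F(t_j)$ with probability proportional to $2^{-j}/F(t_j)$.

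This risk is integrable, but $EF(t+s(X;0))=\infty$ for all $t>0$. Hence, for some $i$, the left-hand side of (3.4) at $\theta=0$ is infinite for all $t>0$. For $t\le0$ it is at most $V_i(0)$. If we choose $v\in\mathcal V$ with $v_i>V_i(0)$, then (3.4) has no solution. The second case is the same with signs reversed. □

### 5.2 From local to global estimates

In this subsection we assume in addition that the $u_i$ are twice continuously differentiable with $u_i''<0$, and that
$$T_i(y)\le A_i(y)\quad(y>b_i),\qquad\text{where each $A_i$ is affine.} \tag{5.4}$$
Then $f_i'\le C(1+|f_i|)$, so $\log(1+|f_i|)$ is Lipschitz. Together with (5.2), this gives (5.1). The bound (5.3) then holds for $f_i'$ as well, which justifies the differentiations under the expectation sign below.

Let $T(x;\theta)$ be the vector with entries $T_i(y_i(x;\theta))$, and put $d(\theta)=E\,T(X;\theta)$. From (3.1) we find $\partial s/\partial\theta_j=-T_j/\sum_iT_i$. The Jacobian $L(\theta)$ of $V$ is therefore symmetric and continuous, and
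$$\xi^\top L(\theta)\xi=E\operatorname{Var}_{T(X;\theta)}(\xi). \tag{5.5}$$
Its kernel is $\mathbb R\mathbf 1$, so $V:\Theta\to\mathcal V$ is a diffeomorphism.

The Jacobian of $\Phi$ at $\theta^*$ is $I-\operatorname{diag}(d)^{-1}L$; this is Prop. 7.1 of Pazdera et al. (2017) in logarithmic coordinates. This matrix is self-adjoint for the inner product with weights $d$, and by (5.5) its eigenvalues lie in $[0,1]$. The second largest is $\lambda(\theta^*)$, where
$$1-\lambda(\theta)=\min_{\xi\notin\mathbb R\mathbf 1}\frac{\xi^\top L(\theta)\xi}{\operatorname{Var}_{d(\theta)}(\xi)}. \tag{5.6}$$

For a function $s$ at bounded distance from $s^*=s(\cdot\,;\theta^*)$, define
$$B(\theta,s)=\sum_iE\int_{\theta_i^*+s^*(X)}^{\theta_i+s(X)}\big(f_i(t)-y_i^*(X)\big)\,dt,$$
and put $B(\theta)=B(\theta,s(\cdot\,;\theta))$. The quantity $B(\theta)$ is finite and nonnegative, and it vanishes only at solutions. The violation of fairness is measured by
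$$K(\theta)=\sum_i\int_{v_i}^{V_i(\theta)}\frac{z-v_i}{A_i(z)}\,dz.$$
We write $A(v)$ for the vector with entries $A_i(v_i)$.

**Lemma 5.3** *Fix $\theta$. Suppose that*
$$\operatorname{Var}_{A(V(\theta'))}(\xi)\le N\,\xi^\top L(\theta')\xi \tag{5.7}$$
*for all $\xi$, and for all $\theta'$ such that $V(\theta')$ lies on the segment from $v$ to $V(\theta)$. Then*
$$B(\theta)\le NK(\theta),\qquad B(\Phi(\theta))\le(1-1/N)\,B(\theta).$$

*Proof.* For a fixed outcome $x$, the sum of the integrals in $B(\theta,s)$ is convex in $s(x)$, with derivative $\sum_if_i(\theta_i+s(x))-x$. So it is minimized at $s(x;\theta)$, and $\nabla B(\theta)=V(\theta)-v$.

Put $h=V(\theta)-v$. For $0\le\tau\le1$, define $\theta(\tau)\in\Theta$ by $V(\theta(\tau))=v+\tau h$, and let $\xi$ be the derivative of this path. Then $L\xi=h$, and $\frac{d}{d\tau}B(\theta(\tau))=\tau\,h^\top\xi$. Since $\sum_ih_i=0$, the Cauchy-Schwarz inequality and (5.7) give
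$$(h^\top\xi)^2\le\operatorname{Var}_{A(v+\tau h)}(\xi)\sum_i\frac{h_i^2}{A_i(v_i+\tau h_i)}\le N\,h^\top\xi\,\sum_i\frac{h_i^2}{A_i(v_i+\tau h_i)}.$$
Consequently,
$$B(\theta)\le N\sum_i\int_0^1\frac{\tau h_i^2}{A_i(v_i+\tau h_i)}\,d\tau=NK(\theta).$$

Next write $s=s(\cdot\,;\theta)$, $\theta^+=\Phi(\theta)$ and $U_i(t)=Ef_i(t+s(X))$. We have $U_i(\theta_i^+)=v_i$ and $U_i(\theta_i)=V_i(\theta)$. Because $A_i$ is affine, (5.4) gives $0<U_i'\le A_i(U_i)$. Substituting $z=U_i(t)$, we obtain
$$B(\theta,s)-B(\theta^+,s)=\sum_i\int_{\theta_i^+}^{\theta_i}(U_i(t)-v_i)\,dt\ge K(\theta).$$
Since $B(\theta^+)\le B(\theta^+,s)$, the second claim follows from the first. □

Along a given orbit, the vectors $V(\theta^k)$ stay in a compact convex subset of $\mathcal V$ that contains $v$. On this set (5.7) holds for some finite $N$. Under (5.4), convergence is thus linear for every integrable risk. The remaining question is whether $N$ can be chosen independently of the collective.

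### 5.3 An upper bound for collectives of bounded spread

Fix $r>1$ and a positive integrable risk $X$. Put
$$\mu=r-1,\qquad\beta=1-1/r,\qquad G(t)=\min(e^{\mu t},e^{-\beta t}).$$
Let $M$ be the value-weighted law of $\log X$, and let $\kappa$ be its smoothing by $G$:
$$M(\cdot)=E[X;\ \log X\in\cdot\,]/\bar x,\qquad \kappa(c)=\int G(t-c)\,M(dt).$$
With $\Gamma_r(X)$ denoting the constant in (4.1) for this pair, define
$$N_r(X)=r+8(r^2-1)\,\Gamma_r(X). \tag{5.8}$$
This number does not depend on the monetary unit.

Consider a collective of spread at most $r$. Replace $f_i(t)$, $\theta$, $X$, $v$ by $f_i(\gamma t)/\bar x$, $\theta/\gamma$, $X/\bar x$, $v/\bar x$. Measured in units of $\bar x$, the allocations produced by the iteration do not change. In the proofs we may therefore assume that
$$\bar x=1,\qquad f_i\le f_i'\le rf_i. \tag{5.9}$$
Conversely, any positive continuously differentiable functions with $f_i\le f_i'\le rf_i$ define a collective of spread at most $r$, through $u_i'(y)=\exp(-f_i^{-1}(y))$.

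Given $\theta$, let $w_i(t)=e^{-t}y_i(e^t;\theta)$ be the share of agent $i$, so that $V_i(\theta)=\int w_i\,dM$. For $\xi\in\mathbb R^n$ put
$$g(t)=\sum_iw_i(t)\xi_i,\qquad S(t)=\operatorname{Var}_{w(t)}(\xi),\qquad\mathcal E=\int S\,dM.$$
The law of total variance, together with (5.5) and (5.9), gives
$$\operatorname{Var}_{V(\theta)}(\xi)=\mathcal E+\operatorname{Var}_M(g),\qquad \mathcal E\le\xi^\top L(\theta)\xi\le r\mathcal E. \tag{5.10}$$

The next lemma rests on a trade-off. The function $g$ can change only where agents with different elasticities hold appreciable shares, and in those places the range of possible growth rates of the shares is reduced.

**Lemma 5.4** *For all $\theta$, $\xi$ and $t$,*
$$\int g'(c)^2\,G(t-c)\,dc\le(r-1/r)\,S(t).$$

*Proof.* Put $h(t)=\frac{d}{dt}s(e^t;\theta)$ and $z_i=(\log w_i)'$. By (5.9), $h\le1+z_i\le rh$. Since $\sum_iw_iz_i=0$, we have $1/r\le h\le1$. With $p=1-h$ and $q=rh-1$, it follows that
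$$-p\le z_i\le q,\qquad0\le p\le\beta,\qquad0\le q\le\mu,\qquad rp+q=\mu. \tag{5.11}$$
Expanding $\sum_iw_i(q-z_i)(z_i+p)\ge0$ gives $\sum_iw_iz_i^2\le pq$, which is the inequality of Bhatia and Davis (2000). Since $g'=\sum_iw_iz_i(\xi_i-g)$, we obtain
$$g'^2\le S\sum_iw_iz_i^2\le pq\,S. \tag{5.12}$$

For $c>t$ we have $w_i(c)\le w_i(t)\exp\int_t^cq$ for all $i$. As $q=\mu-rp$, this implies
$$S(c)\,e^{-\mu(c-t)}\le S(t)\exp\Big(-r\int_t^cp\Big).$$
Using $q\le\mu$ in (5.12), we find
$$\int_t^\infty g'(c)^2G(t-c)\,dc\le\mu S(t)\int_t^\infty p(c)\exp\Big(-r\int_t^cp\Big)dc\le\beta S(t).$$

For $c<t$ we have $w_i(c)\le w_i(t)\exp\int_c^tp$, and $p=\beta-q/r$. In the same way,
$$\int_{-\infty}^tg'(c)^2G(t-c)\,dc\le\beta S(t)\int_{-\infty}^tq(c)\exp\Big(-\frac1r\int_c^tq\Big)dc\le\mu S(t).$$
Finally, $\mu+\beta=r-1/r$. □

### 5.4 Construction of slowly converging collectives

Put $\Lambda=(1/\mu+1/\beta)\log(16r)=\frac{r+1}{r-1}\log(16r)$.

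**Lemma 5.5** *The supremum of $1/(1-\lambda(\theta^*))$, over all collectives of spread at most $r$ and all claims, is at least $\Gamma_r(X)/(1024\,r^2\Lambda)$.*

*Proof.* Take $\bar x=1$. Fix $a<a'$ such that $M_-=M(-\infty,a]$ and $M_+=M[a',\infty)$ are positive; if there is no such pair, then $\Gamma_r(X)=0$. Put $Z=\int_a^{a'}dc/\kappa(c)$. We construct agents $0,\dots,m$ who take turns in holding the largest share as the outcome increases.

*Step 1: the points where the largest share changes hands.* By averaging over translations, there is a lattice of spacing $\Lambda$ whose points in $[a,a']$ satisfy $\sum1/\kappa(c)\ge Z/\Lambda$. Among these points, say that $c$ dominates $c'$ if
$$1/\kappa(c')\le2^{-|c-c'|/\Lambda}/\kappa(c).$$
This is a partial order. Let $c_1<\dots<c_m$ be its maximal elements, and put $j_l=1/\kappa(c_l)$. Every point is dominated by some $c_l$, and the points dominated by $c_l$ contribute at most $3j_l$ to the sum. With $\xi_0=0$ and $\xi_i=j_1+\dots+j_i$, we thus have
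$$\xi_m\ge Z/(3\Lambda). \tag{5.13}$$

For $1\le l<m$, define $z_l$ by
$$j_l^2e^{-p_l}=j_{l+1}^2e^{-q_l},\qquad p_l=\beta(z_l-c_l),\quad q_l=\mu(c_{l+1}-z_l). \tag{5.14}$$
Write $c_{l+1}-c_l=k\Lambda$ with $k\ge1$. From $p_l/\beta+q_l/\mu=k\Lambda$ we get $\max(p_l,q_l)\ge k\log(16r)$. Neither point dominates the other, so $|p_l-q_l|\le k\log4$. Hence $c_l<z_l<c_{l+1}$, and
$$e^{-p_l}\le\varepsilon,\qquad e^{-q_l}\le\varepsilon,\qquad\text{where }\varepsilon=1/(4r). \tag{5.15}$$

Set $z_0=c_0=-\infty$ and $z_m=c_{m+1}=\infty$. For $1\le l\le m$, call $(z_{l-1},c_l)$ a *rising* interval and $(c_l,z_l)$ a *falling* interval, and put $H(\tau)=j_l^2G(\tau-c_l)$ on $[z_{l-1},z_l]$. By (5.14), $H$ is continuous. Its logarithm has slope $\mu$ on rising intervals and $-\beta$ on falling intervals. Moreover,
$$\int H\,dM\le\sum_lj_l^2\kappa(c_l)=\xi_m. \tag{5.16}$$

*Step 2: the agents.* For $0\le i\le m$, let $\omega_i$ be the continuous function that equals 1 on $[c_i,c_{i+1}]$ and whose logarithm has

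- slope $\mu$ on the rising intervals to the left of $c_i$;
- slope $-\beta$ on the falling intervals to the right of $c_{i+1}$;
- slope 0 elsewhere.

Let $\tau(s)$ be an increasing piecewise linear bijection of $\mathbb R$, with slope 1 while $\tau$ is in a rising interval and slope $r$ while it is in a falling interval. Define
$$f_i(s)=e^{\tau(s)}\omega_i(\tau(s)).$$
Since $1+\mu=r$ and $r(1-\beta)=1$, each $\log f_i$ is piecewise linear with slopes in $\{1,r\}$. The function $\log f_m$ has slope $r$ everywhere.

Take $\theta=0$, and put $W=\sum_i\omega_i$. The parameter $\tau$ then corresponds to the logarithmic outcome $t=\tau+\log W(\tau)$, and the shares are $w_i(t)=\omega_i(\tau)/W(\tau)$.

*Step 3: an upper bound for $\mathcal E$.* Fix $\tau\in[c_l,c_{l+1}]$. At this point,
$$\omega_{i+1}=e^{-q_i}\omega_i\quad(l<i<m),\qquad\omega_{i-1}=e^{-p_i}\omega_i\quad(0<i<l).$$
By (5.14) and (5.15), both $\omega_i$ and $j_i^2\omega_i$ decrease with ratio at most $\varepsilon\le1/4$ as $i$ runs upward from $l+1$. The same holds for $\omega_i$ and $j_{i+1}^2\omega_i$ as $i$ runs downward from $l-1$. The first terms, when present, satisfy $\omega_{l\pm1}\le1$ and
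$$j_{l+1}^2\omega_{l+1}=H(\max(\tau,z_l))\le H(\tau),\qquad j_l^2\omega_{l-1}=H(\min(\tau,z_l))\le H(\tau).$$
In particular, $1\le W\le4$. Minkowski's inequality gives
$$\Big(\sum_{i>l}\omega_i(\xi_i-\xi_l)^2\Big)^{1/2}\le\sum_{k>l}j_k\Big(\sum_{i\ge k}\omega_i\Big)^{1/2}\le\sum_{k>l}\big(\tfrac43j_k^2\omega_k\big)^{1/2}\le2\big(\tfrac43H(\tau)\big)^{1/2},$$
and the sum over $i<l$ is bounded in the same way. Since $\log H$ has slope at least $-1$, we get
$$S(t)\le\tfrac{32}3\,H(\tau)/W(\tau)\le\tfrac{32}3\,H(t).$$
By (5.16), $\mathcal E\le\frac{32}3\xi_m$.

*Step 4: a lower bound for the total variance.* If $t\le a$, then $\tau\le c_1$, and so $w_0(t)\ge1/4$. Thus $V_0\ge M_-/4$.

Now consider $\tau_0=c_m-\log(4r)/\mu$, which lies in $[z_{m-1},c_m]$ by (5.15). At this point $\omega_m=\varepsilon$ and $\omega_{m-1}=1$, and the remaining $\omega_i$ sum to at most $4\varepsilon/3$. Hence $W(\tau_0)\le1+1/r$. The corresponding logarithmic outcome satisfies $t_0\le\tau_0+1/r\le c_m\le a'$, and $w_m(t_0)\ge1/(8r)$. The share $w_m$ is nondecreasing, because $\log f_m$ has maximal slope. Thus $V_m\ge M_+/(8r)$.

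Since $\operatorname{Var}_V(\xi)\ge V_0V_m\xi_m^2$, Step 3 and (5.13) yield
$$\frac{\operatorname{Var}_V(\xi)}{\mathcal E}\ge\frac{3M_-M_+\xi_m}{1024\,r}\ge\frac{M_-M_+Z}{1024\,r\Lambda}. \tag{5.17}$$

*Step 5: smoothing.* Convolve each $\log f_i$ with a smooth probability density concentrated near zero. The resulting functions satisfy (5.9), and their logarithms converge uniformly as the support shrinks. The shares at $\theta=0$ then converge pointwise, so the left-hand side of (5.17) converges by bounded convergence.

Give each smoothed collective the claims $v=V(0)$, so that $\theta^*=0$. By (5.6), (5.10) and $d\ge V$,
$$\frac1{1-\lambda(0)}\ge\frac{\operatorname{Var}_V(\xi)}{r\,\mathcal E}.$$
Passing to the limit and taking the supremum over $a<a'$ proves the lemma. □

### 5.5 The uniform rate of convergence

We measure the error in the allocation and the error in the claims by the relative entropies
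$$\Delta(\theta)=\frac1{\bar x}\sum_iE\Big[y_i^*(X)\log\frac{y_i^*(X)}{y_i(X;\theta)}\Big],\qquad\delta(\theta)=\frac1{\bar x}\sum_iv_i\log\frac{v_i}{V_i(\theta)}.$$
Call $N\ge1$ *admissible* if, for every collective of spread at most $r$ and every claim vector, there is a constant $C$ such that
$$\Delta(\theta^k)\le C(1-1/N)^k\Delta(\theta^0)\qquad\text{for all }\theta^0\text{ and }k.$$
Let $N_r^*(X)$ be the infimum of the admissible numbers, with $\inf\emptyset=\infty$. It represents the worst-case number of iterations needed to reduce the error by a fixed factor.

**Theorem 5.6** *Let $r>1$, and let $X$ be positive and integrable.*

*(i) Suppose that $N=N_r(X)$ is finite. For every collective of spread at most $r$, of any size, for all claims and for every starting point, the composite iteration satisfies*
$$\Delta(\theta^k)\le(1-1/N)^k\,\min\{r\Delta(\theta^0),\ N\delta(\theta^0)\}\qquad(k\ge0). \tag{5.18}$$
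*If the initial weights are $\alpha_i=1/u_i'(v_i)$, then*
$$\frac1{\bar x}\sum_iE\big|y_i(X;\theta^k)-y_i^*(X)\big|\le\Big(2N\log\frac1{\kappa(\log\bar x)}\Big)^{1/2}(1-1/N)^{k/2}. \tag{5.19}$$

*(ii) Whether or not $N_r(X)$ is finite,*
$$\frac{N_r(X)}{2\cdot10^5\,r^5}\le N_r^*(X)\le N_r(X).$$

*Proof.* (i) Assume (5.9). Integrating the inequality of Lemma 5.4 with respect to $M$ and using (4.1), we obtain
$$\operatorname{Var}_M(g)\le8(r-1/r)\,\Gamma_r(X)\,\mathcal E. \tag{5.20}$$
Take $A_i(y)=ry$. By (5.10), condition (5.7) holds at every point with $N=N_r(X)$. Moreover, $K=\delta/r$.

Substitute $z=f_i(t)$ in the definition of $B$, and note that
$$\int_{y^*}^y\frac{z-y^*}{z}\,dz=y^*\log\frac{y^*}y-y^*+y.$$
The linear terms cancel on summation over the agents, so (5.9) gives
$$\Delta/r\le B\le\Delta. \tag{5.21}$$
Now (5.18) follows from Lemma 5.3.

For the stated initial weights, $w_i(0)=v_i$. By (5.11), $w_i(t)\ge v_iG(t)$. Therefore $V_i(\theta^0)\ge v_i\kappa(0)$, and $\delta(\theta^0)\le-\log\kappa(0)$. Pinsker's inequality, applied on the product of the set of agents and the state space, gives (5.19).

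(ii) The upper bound follows from (i). For the lower bound, let $N$ be admissible, and fix a collective and its claims. Let $\xi$ be an eigenvector of the Jacobian of $\Phi$ at $\theta^*$ for the eigenvalue $\lambda=\lambda(\theta^*)$, and take $\theta^0=\theta^*+\eta\xi$. The function $B$ vanishes to first order at $\theta^*$ and has Hessian $L(\theta^*)$, with $\xi^\top L(\theta^*)\xi>0$. For fixed $k$, it follows that $B(\theta^k)/B(\theta^0)\to\lambda^{2k}$ as $\eta\to0$.

By (5.21), $\lambda^{2k}\le rC(1-1/N)^k$ for all $k$. Hence $\lambda^2\le1-1/N$, and $N\ge1/(2(1-\lambda))$. Lemma 5.5 now gives $\Gamma_r(X)\le2048\,r^2\Lambda N$. Therefore
$$N_r(X)\le\big(r+16384\,r^2(r+1)^2\log(16r)\big)N\le2\cdot10^5\,r^5N,$$
where we used $r+1\le2r$ and $\log(16r)\le2.78\,r$. □

The right-hand side of (5.19) involves only $X$, $r$ and $k$. The case $k=0$ of (5.18) gives a stopping criterion, since $\delta(\theta)$ can be computed without knowing the solution.

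**Corollary 5.7** *For a positive integrable risk, a linear rate common to all collectives of spread at most $r$ exists, in the sense that $N_r^*(X)<\infty$, if and only if (1.1) holds.*

*Proof.* By Thm. 5.6, we must show that (1.1) is equivalent to finiteness of $\Gamma=\Gamma_r(X)$. Put $\kappa^-(c)=\int_{t\le c}e^{\mu(t-c)}M(dt)$. Condition (1.1) states that $M(c,\infty)\le C\kappa^-(c)$ for all $c$ beyond some $c_0$.

Suppose that $\Gamma<\infty$, and choose $\ell>0$ with $4\Gamma e^{-\beta\ell}\le1$. On the interval $[c-\ell-1,c-\ell]$, the function $\kappa$ is at most $e^{\mu(\ell+1)}\kappa^-(c)+e^{-\beta\ell}M(c,\infty)$. For large $c$ we have $M(-\infty,c-\ell-1]\ge1/2$, so the definition of $\Gamma$ gives
$$M(c,\infty)\le2\Gamma\big(e^{\mu(\ell+1)}\kappa^-(c)+e^{-\beta\ell}M(c,\infty)\big).$$
The last term can be absorbed on the left, and (1.1) follows.

Conversely, assume (1.1), and put $\Psi(c)=\int_c^\infty\kappa$. For $c\ge c_0$,
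$$M[c,\infty)/\mu\le\Psi(c)\le\kappa^-(c)/\mu+(1/\mu+1/\beta)M(c,\infty)\le C'\kappa(c).$$
Hence, for $a'>c_0$,
$$M[a',\infty)\int_{c_0}^{a'}\frac{dc}{\kappa}\le\mu\Psi(a')\,C'^2\int_{c_0}^{a'}\frac{\kappa}{\Psi^2}\,dc\le\mu C'^2.$$
For $c\le c_0$ we have $\kappa(c)\ge e^{-\beta(c_0-c)}\kappa(c_0)$ and $M(-\infty,c]\le e^c/\bar x$. Since $\beta<1$, the product $M(-\infty,a]\int_a^{c_0}dc/\kappa$ is bounded for $a\le c_0$. The two bounds together give $\Gamma<\infty$. □

Condition (1.1) holds whenever $EX^r<\infty$, since the numerator is at most $E[X^r;X>x]$. No moment of lower order suffices. Indeed, let $X$ take the values $x_j=2^{2^j}$ with probabilities proportional to $j!\,x_j^{-r}$. All moments of order below $r$ are finite, but the ratio in (1.1) at $x=x_j/2$ is at least $2^{-r}j$.

**Remark 5.8** Some restriction on preferences is necessary for a uniform rate, even for bounded risks. Let $X>0$ be integrable and nonconstant, and let $\pi$ be continuous with values in a compact subset of $(0,1)$. The functions $f_1(s)=\int_0^{e^s}\pi(x)\,dx$ and $f_2(s)=e^s-f_1(s)$ define a collective of finite spread. By (5.6),
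$$1-\lambda(0)=\frac{\bar x\,E[X\pi(X)(1-\pi(X))]}{E[X\pi(X)]\;E[X(1-\pi(X))]}.$$
This tends to zero when $\pi$ tends pointwise to the indicator of $(0,x_0]$, where $0<Q(X\le x_0)<1$. Thus $N_r^*(X)\to\infty$ as $r\to\infty$.

## 6 HARA collectives

Pazdera et al. (2017) ask whether the second eigenvalue can be read as a measure of the failure of preferences to aggregate. Formula (5.6) provides such a reading. Draw an agent $i$ and an outcome $x$ jointly, with probability proportional to $T_i(y_i(x;\theta))\,Q(X\in dx)$. Under this law, (5.6) becomes
$$\lambda(\theta)=\max_{\xi\notin\mathbb R\mathbf 1}\frac{\operatorname{Var}(\bar\xi(x))}{\operatorname{Var}(\xi_i)},$$
where $\bar\xi(x)$ is the conditional mean of $\xi_i$ given $x$. So $\lambda$ is the squared maximal correlation between agent and outcome, as in the theory of two-component Gibbs samplers (Liu et al., 1994).

The function $\bar\xi$ is also the derivative of $\log J$ when $\theta$ moves in the direction $\xi$. Thus $\lambda$ is the largest fraction of the variance of a change in logarithmic weights that is passed on to the shape of the group's marginal utility.

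A collective is of HARA type if every $T_i$ is affine; the slopes may differ between agents. For such collectives, this local quantity controls the iteration globally, with no additional constant.

**Proposition 6.1** *Consider a HARA collective under Assumptions 2.1 and 2.2. For every $\theta$,*
$$B(\Phi(\theta))\le\bar\lambda(\theta)\,B(\theta),$$
*where $\bar\lambda(\theta)<1$ is the maximum of $\lambda(\theta')$ over the points for which $V(\theta')$ lies on the segment from $v$ to $V(\theta)$.*

*Proof.* The maximum is attained, and is less than 1, by continuity and Lemma 5.1. Take $A_i=T_i$. Then $A(V(\theta'))=d(\theta')$, so (5.7) holds with $N=1/(1-\bar\lambda(\theta))$. Apply Lemma 5.3. □

When all slopes are equal, the efficient rules are linear and $\lambda$ vanishes identically. The one-step convergence in Prop. 6.1 of Pazdera et al. (2017) is then recovered as a special case.

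## 7 Rates for specific risks

For regular distributions, the constant in Thm. 5.6 can be replaced by simpler ones.

**Proposition 7.1** *Let $X$ be positive and integrable, and let the collective have spread at most $r$. The bounds (5.18) and (5.19) hold*

*(i) with $N=r+(r-1)^2C_P/4$, if $\operatorname{Var}_M(g)\le C_P\int g'^2\,dM$ for all bounded continuously differentiable $g$;*

*(ii) with $N=r(1+C_I\log r)$, if all agents have power or logarithmic utility, and $M$ has a density $\rho$ with $M(-\infty,c)\,M(c,\infty)\le C_I\,\rho(c)$ for almost all $c$.*

*Proof.* Only (5.20) has to be replaced. From $rp+q=\mu$ we get $pq\le\mu^2/(4r)$. By (5.12), the assumption in (i) gives $\operatorname{Var}_M(g)\le C_P\,\mu^2\mathcal E/(4r)$.

In case (ii), $f_i'=\sigma_if_i$ with constants $\sigma_i\in[1,r]$. Put $\bar\sigma=\sum_iw_i\sigma_i$. In the notation of Lemma 5.4, $1+z_i=\sigma_i/\bar\sigma$, and so
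$$(\log\bar\sigma)'=\sum_iw_iz_i(1+z_i)=\sum_iw_iz_i^2.$$
The integral of this function over $\mathbb R$ is at most $\log r$. By (5.12) and the Cauchy-Schwarz inequality, $(g(t')-g(t))^2\le\log r\int_t^{t'}S$ for $t<t'$. Integrating over these pairs with respect to $M\otimes M$ gives $\operatorname{Var}_M(g)\le C_I\,\mathcal E\log r$. □

There is also a simple lower bound. If $M$ has a density bounded by $D$, then $\kappa\le D(r+1)/(r-1)$, and the quartiles of $M$ are at least $1/(2D)$ apart. Taking these quartiles for $a$ and $a'$ in (4.1) gives
$$N_r(X)\ge r+\frac{(r-1)^2}{4D^2}. \tag{7.1}$$

**Example 7.2** Let $\log X$ be normal with variance $\nu^2$. Then $M$ is normal with the same variance, and the Gaussian Poincaré inequality gives $C_P=\nu^2$ (Bakry et al., 2014, Ch. 4). We may therefore take
$$N=r+(r-1)^2\nu^2/4.$$
By (7.1) and Thm. 5.6(ii), $N_r^*(X)$ has exact order $1+\nu^2$ for fixed $r$. For power utilities, part (ii) applies with $C_I=\nu\sqrt{\pi/8}$ and gives a bound that is linear in $\nu$.

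The numerical example of Pazdera et al. (2017) has three agents with risk aversions 10, 5 and 2, and a nine-point approximation to the case $\nu=1$. For the lognormal risk itself we obtain the factor $1-1/N=8/9$. This is slower than the convergence they observe, but it is guaranteed for any number of agents with risk aversions between 2 and 10, and for all claims.

**Example 7.3** Let $Q(X>x)=x^{-\zeta}$ for $x\ge1$, where $\zeta>1$. Then $M$ is exponential with parameter $\zeta-1$, for which $C_P=4/(\zeta-1)^2$ (Bakry et al., 2014, Ch. 4). We may take
$$N=r+\Big(\frac{r-1}{\zeta-1}\Big)^2.$$
A uniform rate thus exists even when the variance is infinite. By (7.1) and Thm. 5.6(ii), $N_r^*(X)$ has exact order $1+(\zeta-1)^{-2}$ for fixed $r$.

## 8 Conclusions and further research

Under Assumption 2.1, the PEFF rule exists, is unique and can be computed iteratively for every feasible integrable risk. For collectives of spread at most $r$, the worst-case speed of the original iteration is determined, up to a factor depending on $r$, by one explicit functional of the risk. When that functional is finite, a prescribed accuracy is reached in a number of iterations that is bounded independently of the size of the collective.

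The upper and lower bounds in Thm. 5.6 differ by a factor of order $r^5$, and we have not determined the exact dependence on $r$. The theorem also does not cover agents who can bear unlimited losses. For collectives that mix exponential and power utilities, Prop. 6.1 reduces the corresponding question to a uniform estimate of the second eigenvalue. Finally, since the bounds do not involve $n$, it is natural to ask whether they extend to a continuum of agents.
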